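# Solving Many Least-Squares Families Exactly with a Single First-Order Update Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer applies one update rule to many tasks. Gautam, Pfrommer and Sojoudi showed that the rule $\theta\leftarrow\theta-B\nabla l(\theta)$ can learn to solve, in one step, all shifts of a least-squares problem with a fixed Hessian. We ask how many different Hessians one matrix $B$ can solve exactly when it is applied repeatedly. The Hessians must have equal determinants, and for up to $p$ generic Hessians in dimension $p$ we show that nothing else is required. Moreover, $K$ such Hessians need at least $K$ steps, and $K+3$ steps suffice in every dimension $p\ge K(K-1)$, regardless of conditioning. For unequal determinants, we obtain the exact optimal asymptotic rate. On $p$ square Gaussian least-squares problems this rate is $O(\log p/p)$, while no symmetric $B$ does better than $1-\log p/p^2$.

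## I. Introduction

Preconditioning is among the simplest ways to adapt a gradient method to a class of problems. It also provides a setting in which learned optimizers can be analyzed exactly. In the differentiable convex optimization framework of Gautam, Pfrommer and Sojoudi [1], the General Descent optimizer (DCOGD) multiplies the gradient by a learned matrix $B$. For least-squares tasks with a common Hessian $H$, they prove that meta-training finds $B=H^{-1}$, which solves every task in one step.

One step cannot be exact for two different Hessians. A longer horizon does not help if $B$ is symmetric, because $I-BH$ is then diagonalizable. DCOGD, however, does not require symmetry. Take $H_1=\operatorname{diag}(a,1/a)$ and $H_2=\operatorname{diag}(1/a,a)$, and let $B$ be a rotation through an angle with cosine $2/(a+1/a)$. Both products $BH_i$ have trace $2$ and determinant $1$, so $(I-BH_i)^2=0$. Rotating the gradient thus solves both problems in two steps, however large $a$ is. This raises the question of how many Hessians one matrix can serve, and at what horizon.

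### A. Contributions

We answer this question for generic positive definite $H_1,\dots,H_K\in\mathbb R^{p\times p}$.

Theorem 1 concerns exact termination when the determinants agree, which is necessary. For $2\le K\le p$, the shortest exact horizon lies between $K$ and $2K+1$. It is at most $K+3$ when $p\ge K(K-1)$, at most $K+2$ when $K$ divides $p$, and exactly $K$ when $K=p$. For $K\ge p+2$, no horizon is exact. For comparison, applying $H_1^{-1},\dots,H_K^{-1}$ in turn takes $K$ steps and stores $K$ matrices.

Theorem 2 allows arbitrary determinants. For $K\le p$, one real $B$ can assign the spectra of all the $BH_i$ at once, subject only to the determinant identity. The best asymptotic rate therefore depends only on the largest and smallest determinant.

These results describe the best available meta-parameter. We do not claim that gradient-based meta-training finds it.

### B. Related Works

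*1) Shared preconditioners:* The closest optimization result, besides [1], is due to Fahy, Golbabaee and Ehrhardt [2, Prop. 3.2]. They observe that one matrix minimizes up to $p$ functions in one step, from one prescribed starting point per function, if the initial gradients are independent. Our guarantee covers every starting point and every regression target for each Hessian. Eldan, Nazarov and Peres [3] ask how many positive definite matrices can be spectrally balanced by one congruence, which corresponds to a positive definite $B$.

*2) Pole placement:* Our problem is simultaneous deadbeat control of the plants $H_i/(z-1)$ by one static gain. Simultaneous pole placement for generic plants is studied in [4], [5]. Our plants are symmetric and share all their poles, so they are not generic in that sense. Indeed, independent pole assignment is impossible for them.

We borrow the idea of linearizing at a degenerate compensator from the theory of real output feedback developed by Wang [6], Rosenthal, Schumacher and Willems [7], and Leventides and Karcanias [8]. Pole placement alone bounds the horizon only by $p$. A dimension-free bound requires control of the Jordan structure, so we assign the coefficients of $K$ matrix polynomials at once. Matrix coefficient assignment for a single block system is considered in [9].

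*3) Matrix factorizations and pencils:* For $K=2$, our problem asks for a factorization of $H_1^{-1}H_2$. Sourour's theorem [10] prescribes the eigenvalues of the two factors, and Theorem 2 can be viewed as a generic extension to $p$ matrices. Products of unipotent matrices of index two are treated in [11]. Our passage from a pencil to a smaller matrix polynomial follows the block Kronecker approach of [12].

### C. Notation

All matrices are real, and $p\ge2$. We write $A^\top$ for the transpose, $A^T$ for the $T$th power and $\rho(A)$ for the spectral radius. The set $\{1,\dots,K\}$ is denoted by $[K]$. "Generic" and "almost every" refer to Lebesgue measure on tuples of symmetric positive definite matrices. For polynomial matrices, $L\sim R$ means that $L=URV$ with $U,V$ unimodular, that is, polynomial with polynomial inverse.

## II. Background

Section II-A recalls the optimizer, and Section II-B collects two facts about matrix pencils.

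### A. General Descent on Least Squares

In closed form, the DCOGD update is $\theta^{(t+1)}=\theta^{(t)}-B\nabla l(\theta^{(t)})$. Let $l(\theta)=\|X\theta-y\|_2^2$ have Hessian $H=2X^\top X\succ0$ and minimizer $\theta^\star$. Then
$$\theta^{(T+1)}-\theta^\star=(I-BH)^T(\theta^{(1)}-\theta^\star).$$
Hence $T$ steps are exact for all $y$ and $\theta^{(1)}$ if and only if $(I-BH)^T=0$.

### B. Balanced Pencils

Let $J_\nu(\lambda)$ be the $(\nu+1)\times\nu$ matrix with $\lambda$ on the diagonal and $-1$ just below it. Given indices $\nu_1,\dots,\nu_m$, set
$$J=\bigoplus_j J_{\nu_j},\qquad \Pi=\bigoplus_j(1,\lambda,\dots,\lambda^{\nu_j}),$$
so that $\Pi J=0$. A pencil $L$ is *balanced* if $GLG'=J$ for constant invertible $G,G'$ and indices that differ by at most one.

**(F1)** Among pencils of a given size with more rows than columns, the balanced ones form a nonempty Zariski-open set [13]. Since this orbit is open, its orbit map is a submersion. Thus $G$ and $G'$ can locally be chosen analytically in $L$.

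**(F2)** If $M(\lambda)$ has $m$ columns, then $[M,J]\sim\operatorname{diag}(\Pi M,I)$. To see this, replace the first row of each block by the combination of rows given by $\Pi$. This operation is unimodular and clears that row of $J$. The remaining rows of $J$ form a triangular matrix with diagonal entries $-1$.

## III. Multi-Hessian Framework

Consider $K$ families of least-squares tasks with Hessians $H_1,\dots,H_K$, and put $\gamma_i=(\det H_i)^{1/p}$. If $I-BH_i$ is nilpotent, then $\det B\det H_i=1$. Exactness for all families therefore forces the $\gamma_i$ to agree. We separate this scalar condition from the rest by defining the *exact horizon*
$$T^\star=\min\{T:\ \text{some } B \text{ satisfies }(I-\gamma_i^{-1}BH_i)^T=0\text{ for all } i\in[K]\}.$$

For equal determinants, the common factor can be absorbed into $B$. Otherwise, $\gamma_i^{-1}$ acts as a scalar learning rate for family $i$. Rescaling any $H_i$ leaves $T^\star$ unchanged. Statements about $T^\star$ for almost every tuple consequently also hold for almost every tuple with equal determinants.

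*Remark 1.* Suppose that the determinants agree and that the initial errors of the training tasks span $\mathbb R^p$ within each family. Then the horizon-$T$ meta-objective of [1] attains the average of the optimal task losses exactly when $T\ge T^\star$.

*Remark 2.* Momentum does not remove the determinant condition. Consider
$$\theta^{(t+1)}=\sum_{j=0}^s\big(A_j\theta^{(t-j)}-B_j\nabla l(\theta^{(t-j)})\big),\qquad \sum_jA_j=I.$$
Termination from every initial history makes the companion matrix of the error recursion nilpotent. Evaluating its characteristic polynomial at $1$, as in [14], gives $\det(\sum_jB_j)\det H=1$.

*Remark 3.* Some genericity is needed. If $H_3=H_1+H_2$ and $T^\star<\infty$, taking traces gives $\gamma_3=\gamma_1+\gamma_2$. By Minkowski's determinant inequality, this fails unless $H_1$ and $H_2$ are proportional.

## IV. Perturbing a Degenerate Optimizer

We seek $B$ in the form $P^{-1}Q$ and study the pencils
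$$L_i(\lambda)=\lambda P-QH_i=P(\lambda I-BH_i).$$
We first find a pair $(P_0,Q_0)$ at which all these pencils are singular. Near that pair, each pencil reduces to a smaller matrix polynomial. We then show that all coefficients of these polynomials, except the first and last, can be chosen independently.

Throughout this section, $2\le K\le p$ and $1\le m\le p/K$. Set $n=p-m$, and write $p=p_1+\dots+p_m$ with parts differing by at most one. Then $p_j\ge K$.

### A. The Base Point

Replacing $H_i$ by $G^\top H_iG$ and $B$ by $G^{-1}BG^{-\top}$ conjugates each $BH_i$ and multiplies all $\gamma_i$ by one constant. We may therefore *normalize* the tuple so that $H_1=I$ and $H_2$ is diagonal. Partition
$$H_i=\begin{bmatrix}a_i&b_i^\top\\ b_i&D_i\end{bmatrix},\qquad y_i=D_i^{-1}b_i,\qquad s_i=a_i-b_i^\top y_i,$$
with $a_i\in\mathbb R^{m\times m}$. Both $a_i$ and $s_i$ are positive definite.

For auxiliary matrices $c_3,\dots,c_K\in\mathbb R^{m\times m}$ and $S\in\mathbb R^{2n\times(p-Km)}$, define
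$$\omega_i=\begin{bmatrix}y_ic_i\\ b_i\end{bmatrix},\qquad \Omega=[\omega_3,\dots,\omega_K,S]\in\mathbb R^{2n\times(2n-p)}.$$
If $\Omega$ has full column rank, choose $\bar P,\bar Q\in\mathbb R^{p\times n}$ with $\ker[\bar P,-\bar Q]=\operatorname{range}\Omega$. For $i\ge3$, this gives
$$\bar Py_ic_i=\bar Qb_i=\bar QD_iy_i. \tag{1}$$

We call the auxiliary matrices *admissible* if the following conditions hold.

- **(A1)** The diagonal entries of $H_2$ are distinct, every $D_i$ is invertible, and $\Omega$ has full column rank.
- **(A2)** For $i=1,2$, the pencil $\lambda\bar P-\bar QD_i$ is balanced. Its indices are then $p_j-1$.
- **(A3)** For $i\ge3$, the matrix $\bar Qb_i$ has rank $m$, and $\lambda\bar P-\bar QD_i$ induces a balanced pencil from $\mathbb R^n/\operatorname{range}y_i$ to $\mathbb R^p/\operatorname{range}\bar Qb_i$. Its indices are then $p_j-2$.

By (1), the rank condition in (A3) implies that $c_i$ is invertible, that $y_i$ has rank $m$, and that the induced pencil is well defined.

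**Lemma 1.** *Almost every tuple has a normalization with admissible auxiliary matrices.*

*Proof.* Let $H_2$ range over all diagonal matrices and $H_3,\dots,H_K$ over all symmetric matrices. Together with the $c_i$ and $S$, these form a vector space. The conditions are independent of the choices of bases, and such bases can be chosen rationally wherever suitable minors are nonzero. By (F1), the conditions are Zariski-open.

Nonempty Zariski-open subsets of a vector space intersect, so we may use a separate example for each condition. Distinctness of the diagonal entries needs no example. In the examples below, $D_2=I$ and $c_i=I$. The matrices $\bar P,\bar Q,b_i,D_i$ are direct sums of $m$ blocks, and we describe block $j$.

For (A2), take $\lambda\bar P-\bar Q=J_{p_j-1}$. The kernel of $[\bar P,-\bar Q]$ has basis $(e_{k+1},e_k)$ for $1\le k\le p_j-2$. For $i\ge3$, let $b_i=e_{i-2}$, and let $D_i$ be the permutation matrix exchanging $e_{i-2}$ and $e_{i-1}$. The columns of the $\omega_i$ are then distinct members of this basis. Place the unused basis vectors from all blocks in $S$.

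For (A3), it suffices by symmetry to treat $i=3$. Take
$$\lambda\bar P-\bar Q=(\lambda-1)\oplus J_{p_j-2}$$
on coordinates $e_0,\dots,e_{p_j-2}$. The kernel now has basis $(e_0,e_0)$ and $(e_{k+1},e_k)$ for $1\le k\le p_j-3$. Let $b_3=e_0$ and $D_3=I$. For $i\ge4$, let $b_i=e_{i-3}$ and let $D_i$ exchange $e_{i-3}$ and $e_{i-2}$. Again complete the basis using $S$. The induced pencil for $i=3$ is $\bigoplus_jJ_{p_j-2}$, as required.

Thus a nonzero polynomial $f(H_2,\dots,H_K)$ vanishes on all normalized tuples with no admissible choice. View $f$ as a polynomial in $H_3,\dots,H_K$, and pick a nonzero coefficient $f_0(H_2)$. For almost every original pair $(H_1,H_2)$, the eigenvalues of $H_1^{-1}H_2$ avoid the zeros of $f_0$. For each such pair, normalization acts as a linear bijection on the remaining Hessians. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem completes the proof. ∎

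Fix an admissible choice, and set $P_0=[0,\bar P]$ and $Q_0=[0,\bar Q]$. By (A2), both have rank $n$.

### B. Reduction to Matrix Polynomials

Let $\mathcal R$ be the space of $m\times m$ polynomial matrices whose $j$th row has degree at most $p_j$. For $R\in\mathcal R$, put $R^0=R(0)$, and let row $j$ of $R^\infty$ be the coefficient of $\lambda^{p_j}$ in row $j$ of $R$. We call $(R^\infty,R^0)$ the *ends* of $R$. Let $\mathcal M\subset\mathcal R$ be the subspace with zero ends, and let $\operatorname{mid}R\in\mathcal M$ be obtained by deleting the end terms.

A direction $\delta=(u,v,\dot P,\dot Q)$, with $u,v\in\mathbb R^{p\times m}$, defines the perturbation
$$P=[\varepsilon u,\ \bar P+\varepsilon\dot P],\qquad Q=[\varepsilon v,\ \bar Q+\varepsilon\dot Q]. \tag{2}$$

**Lemma 2.** *Near $(P_0,Q_0)$ there are analytic maps $(P,Q)\mapsto R_i\in\mathcal R$, vanishing at $(P_0,Q_0)$, with $L_i\sim\operatorname{diag}(R_i,I)$. Their derivatives in the direction $\delta$ are*
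$$\dot R_i=W_i(\lambda)(\lambda u-va_i),\qquad i=1,2, \tag{3}$$
$$\dot R_i=W_i(\lambda)\Big(\lambda u(c_i-\lambda I)-v(s_ic_i-\lambda a_i)-\lambda[\dot P,-\dot Q]\omega_i\Big),\qquad i\ge3. \tag{4}$$
*Here $W_i=\Pi_i\Gamma_i$, where $\Pi_i$ has the indices in (A2) or (A3) and $\Gamma_i$ is constant with full row rank. Moreover, $W_i(\lambda P_0-Q_0H_i)=0$.*

*Proof.* Let $i\le2$. At the base point, $L_i=[0,\lambda\bar P-\bar QD_i]$. By (F1), nearby pencils satisfy
$$GL_i\operatorname{diag}(I,G'')=[M,J]$$
with $G,G''$ analytic in $(P,Q)$. Set $R_i=\Pi_iM$, which lies in $\mathcal R$. Fact (F2) gives the equivalence. We have $R_i=WL_iU$, where $W=\Pi_iG$ and $U=(I;0)$. Semicolons denote vertical stacking.

Now let $i\ge3$, and put $X_1=(I;-y_i)c_i$ and $X_2=(I;0)$. At the base point, (1) gives
$$L_iX_1=-\lambda\bar Qb_i,\qquad L_iX_2=-\bar Qb_i.$$
Choose a column basis starting with $X_1,X_2$ and a row basis starting with $-\bar Qb_i$. By (A3), these bases can be completed so that the base pencil becomes
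$$\begin{bmatrix}\lambda I&I&*\\0&0&J\end{bmatrix}.$$

For a nearby pencil in these bases, write the first block row as $\lambda E+F$. Multiply on the right by the inverse of $(E;F;[0,0,I])$. This makes the first block row exactly $[\lambda I,I,0]$, and at the base point it leaves the second block row unchanged. Next apply (F1) to the lower right block. We obtain analytic $G,G'$ with
$$GL_iG'=\begin{bmatrix}\lambda I&I&0\\M_1&M_2&J\end{bmatrix},$$
where the pencils $M_1,M_2$ vanish at the base point.

Subtract $\lambda$ times the second block column from the first, eliminate $M_2$, and use (F2). This gives the equivalence with $R_i=\Pi_i(M_1-\lambda M_2)\in\mathcal R$. Again $R_i=WL_iU$, now with $W=[0,\Pi_i]G$ and $U=G'(I;-\lambda I;0)$. At the base point,
$$U=(c_i-\lambda I;\,-y_ic_i),\qquad H_iU=(s_ic_i-\lambda a_i;\,-\lambda b_i).$$

In both cases, $WL_i=0$ and $L_iU=0$ at the base point. The derivative of $WL_iU$ is therefore $W\dot L_iU$. Substitution gives (3) and (4), with $W_i$ the base value of $W$. ∎

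Let $W_i^0=W_i(0)$, and let $W_i^\infty$ collect the leading coefficients of the rows of $W_i$. Each consists of $m$ distinct rows of $\Gamma_i$, so each has rank $m$. The identity $W_i(\lambda P_0-Q_0H_i)=0$ then gives
$$\ker W_i^\infty=\operatorname{range}\bar P,\qquad \ker W_i^0=\operatorname{range}\bar Q. \tag{5}$$
From (3) and (4),
$$\dot R_i^\infty=\pm W_i^\infty u,\qquad \dot R_i^0=-W_i^0v\,\tilde a_i, \tag{6}$$
where the invertible matrix $\tilde a_i$ is $a_i$ for $i\le2$ and $s_ic_i$ for $i\ge3$.

### C. Assigning the Middle Coefficients

Let $\mathcal V$ be the space of directions with $u=\bar Px$ and $v=\bar Qx'$ for some $x,x'\in\mathbb R^{n\times m}$.

**Lemma 3.** *The map $\delta\mapsto(\dot R_1,\dots,\dot R_K)$ sends $\mathcal V$ onto $\mathcal M^K$.*

*Proof.* The image lies in $\mathcal M^K$ by (5) and (6). For $i\le2$, the identity $\lambda W_i\bar P=W_i\bar QD_i$ turns (3) into
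$$\dot R_i=\lambda W_i\bar P\,z_i,\qquad z_i=x-D_i^{-1}x'a_i.$$
The map $(x,x')\mapsto(z_1,z_2)$ is bijective. Indeed, a point in its kernel satisfies $x=x'$ and $D_2x=xa_2$, whereas $D_2$ and $a_2$ have disjoint spectra.

By the balanced form, $W_i\bar P$ equals $\bigoplus_j(1,\lambda,\dots,\lambda^{p_j-2})$ times a constant invertible matrix. Hence $z_i\mapsto\lambda W_i\bar Pz_i$ is onto $\mathcal M$. We can thus prescribe $\dot R_1$ and $\dot R_2$ using $x$ and $x'$.

Since $\Omega$ has full column rank, $(\dot P,\dot Q)$ can be chosen to prescribe the matrices $Z_i=[\dot P,-\dot Q]\omega_i$ independently for $i\ge3$. This does not affect $\dot R_1$ or $\dot R_2$. In (4), the term $\lambda\Pi_i\Gamma_iZ_i$ ranges over all of $\mathcal M$, because $\Pi_i$ has indices $p_j-2$ and $\Gamma_i$ has full row rank. ∎

Call $(u,v)$ *regular* if $[u,\bar P]$ and $[v,\bar Q]$ are invertible. In that case define
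$$\beta(u,v)=\det[v,\bar Q]\big/\det[u,\bar P].$$
Every nonzero value of $\beta$ occurs, by scaling one column of $v$.

**Lemma 4.** *Let $(u,v)$ be regular, and put $\beta=\beta(u,v)$. The ends in (6) are invertible and satisfy*
$$\det R^0/\det R^\infty=(-1)^p\beta\det H_i. \tag{7}$$
*For each $i$, let $\psi_i$ be any analytic $\mathcal M$-valued map defined near these ends. Then there are $B$ with $\det B=\beta$ and matrices $\hat R_i\in\mathcal R$ whose ends satisfy (7) and lie in the domain of $\psi_i$, such that*
$$\lambda I-BH_i\sim\operatorname{diag}(\hat R_i,I),\qquad \operatorname{mid}\hat R_i=\psi_i(\hat R_i^\infty,\hat R_i^0).$$

*Proof.* Invertibility follows from (5). Along (2), the function $\hat R_i(\varepsilon,\delta)=R_i/\varepsilon$ extends analytically to $\varepsilon=0$, where it equals $\dot R_i$. For a regular direction and small $\varepsilon\ne0$, the matrix $P$ is invertible. The determinant of $B=P^{-1}Q$ is
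$$d(\varepsilon,\delta)=\frac{\det[v,\bar Q+\varepsilon\dot Q]}{\det[u,\bar P+\varepsilon\dot P]},$$
which is also analytic at $\varepsilon=0$.

By Lemma 2, $\det\hat R_i$ is a nonzero constant multiple of $\det(\lambda I-BH_i)$. Its coefficients of $\lambda^p$ and $\lambda^0$ are $\det\hat R_i^\infty$ and $\det\hat R_i^0$. This proves (7) with $d(\varepsilon,\delta)$ in place of $\beta$. Letting $\varepsilon\to0$ proves the first assertion.

It remains to find a zero with $\varepsilon\neq0$ of
$$\Theta(\varepsilon,\delta)=\Big(\big(\operatorname{mid}\hat R_i-\psi_i(\hat R_i^\infty,\hat R_i^0)\big)_{i\in[K]},\ d(\varepsilon,\delta)-\beta\Big).$$
Set $\varepsilon=0$ and restrict $\delta$ to $(u,v,0,0)+\mathcal V$. On this affine space, all directions are regular, the ends are constant, and the last component vanishes. By Lemma 3, the other components form an affine surjection onto $\mathcal M^K$. They therefore vanish at some $\delta^*$.

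At $\delta^*$, the derivative of $\Theta(0,\cdot)$ maps $\mathcal V$ onto $\mathcal M^K\times\{0\}$. Scaling one column of $v$ changes the last component with nonzero derivative. The full derivative is thus surjective. The implicit function theorem gives a zero near $\delta^*$ for every sufficiently small $\varepsilon$. ∎

### D. Joining the Ends

Lemma 4 does not let us prescribe the ends independently. The following elementary factorization, in the spirit of [10], [11], accommodates them at a cost of two extra steps.

**Lemma 5.** *Let $\Phi^*\in SL_m(\mathbb R)$ have distinct complex eigenvalues. Near $\Phi^*$ in $\mathbb R^{m\times m}$, there are analytic matrix functions $N_1,N_2$ with $N_1^3=N_2^2=0$ such that*
$$\Phi=(I+N_1(\Phi))^{-1}(I+N_2(\Phi))\qquad\text{whenever }\det\Phi=1.$$

*Proof.* For $m=1$, take $N_1=N_2=0$. Otherwise, let $C$ have first row $(0,x_2,\dots,x_m)$, ones on the subdiagonal, and zeros elsewhere. Write $C=C_1+C_2$, where $C_1$ retains the odd columns and $C_2$ the even columns.

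The matrix $C_2$ maps even coordinates to odd ones and annihilates odd ones, so $C_2^2=0$. The range of $C_1$ lies in the span of $e_1$ and the even coordinates. Hence the range of $C_1^2$ lies in the span of $e_2$, and $C_1^3=0$.

Expanding along the first row shows that $\hat\Phi=(I+C_1)^{-1}(I+C_2)$ has characteristic polynomial
$$\det\big((\lambda-1)I+\lambda C_1-C_2\big)=(\lambda-1)^m+\sum_{j=2}^m\pm x_j\lambda^{\lceil j/2\rceil}(\lambda-1)^{m-j}.$$
The polynomials multiplying the $x_j$ vanish at $0$, have degree less than $m$, and have distinct orders of vanishing at $1$. They form a basis of $\operatorname{span}(\lambda,\dots,\lambda^{m-1})$. We can therefore choose $x$ polynomially in $\Phi$ so that $\hat\Phi$ and $\Phi$ have the same characteristic polynomial whenever $\det\Phi=1$.

At $\Phi^*$, both matrices have distinct eigenvalues and hence real cyclic vectors. Keep these vectors fixed, and let $V$ and $\hat V$ be the corresponding Krylov matrices of $\Phi$ and $\hat\Phi$. They remain invertible nearby. The matrix $G=V\hat V^{-1}$ conjugates $\hat\Phi$ to $\Phi$ whenever their characteristic polynomials agree. Take $N_k=GC_kG^{-1}$. ∎

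## V. Theory

We now combine the construction with a dimension count to locate the exact horizon.

**Theorem 1.** *Let $2\le K\le p$. For almost every $(H_1,\dots,H_K)$,*
$$K\ \le\ T^\star\ \le\ \min\left\{p,\ \left\lceil\frac{p}{\lfloor p/K\rfloor}\right\rceil+2\right\}.$$
*In particular, $T^\star\le2K+1$ in all these cases, $T^\star\le K+3$ if $p\ge K(K-1)$, and $T^\star\le K+2$ if $K$ divides $p$. For $K=2$ and $p\ge3$, almost every pair has $T^\star=3$. For $K\ge p+2$, almost every tuple has $T^\star=\infty$.*

*Proof.* We treat $K=2$ first, then prove the general upper and lower bounds.

*Step 1: two Hessians.* Rescale so that both determinants are $1$. Generically, $\Phi=H_1^{-1}H_2$ has distinct eigenvalues. With $N_1,N_2$ from Lemma 5, the matrix $B=(I+N_1)H_1^{-1}$ satisfies $BH_i=I+N_i$. Thus $T^\star\le3$.

If two steps sufficed, then $\Phi=(I-A_1)(I+A_2)$ with $A_1^2=A_2^2=0$. This would give
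$$\operatorname{tr}\Phi=p-\operatorname{tr}(A_1A_2)=\operatorname{tr}\Phi^{-1}.$$
For $p\ge3$, this analytic identity fails at $\Phi=\operatorname{diag}(2,2,\tfrac14,1,\dots,1)$, and hence almost everywhere.

*Step 2: the upper bound for $K\ge3$.* Apply Section IV with $m=\lfloor p/K\rfloor$, and put
$$\Delta_i(\lambda)=\operatorname{diag}\big((\lambda-\gamma_i)^{p_j}\big)_{j\in[m]},\qquad w_i=\frac{\gamma_i}{\gamma_i-\lambda}.$$
For invertible ends $(R^\infty,R^0)$, define
$$\Phi_i=\Delta_i(0)^{-1}R^0(R^\infty)^{-1}.$$
Since $\det\Delta_i(0)=(-1)^p\det H_i$, identity (7) says that $\det\Phi_i=\beta$.

Choose a regular pair $(u,v)$ with $\beta=1$. Replacing $v$ by $vE$ with $E\in SL_m(\mathbb R)$ preserves $\beta$. By (6), each resulting map $E\mapsto\Phi_i$ is a homeomorphism of $SL_m(\mathbb R)$. Matrices with distinct eigenvalues are open and dense in that group. We may therefore assume that every $\Phi_i$ has distinct eigenvalues at the ends (6).

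For nearby ends, apply Lemma 5 to $\Phi_i$ and set
$$Y_i(w)=(I+wN_1)^{-1}(I+wN_2),\qquad F_i(\lambda)=\Delta_i(\lambda)Y_i(w_i)R^\infty.$$
The matrix $Y_i$ is a polynomial of degree at most $3$. Its inverse $(I-wN_2)(I+wN_1)$ has degree at most $2$. Since $p_j\ge3$ and $Y_i(0)=I$, we have $F_i\in\mathcal R$ and $F_i^\infty=R^\infty$. If $\det\Phi_i=1$, then $Y_i(1)=\Phi_i$, so $F_i^0=R^0$ as well.

Now apply Lemma 4 with $\psi_i(R^\infty,R^0)=\operatorname{mid}F_i$. The resulting $\hat R_i$ has the same ends and middle part as the corresponding $F_i$, so $\hat R_i=F_i$. Put $T=\max_jp_j+2$. Then
$$(\lambda-\gamma_i)^T\hat R_i^{-1}=(\hat R_i^\infty)^{-1}\cdot(\lambda-\gamma_i)^2Y_i(w_i)^{-1}\cdot(\lambda-\gamma_i)^{T-2}\Delta_i^{-1}$$
is polynomial. By unimodular equivalence, so is $(\lambda-\gamma_i)^T(\lambda I-BH_i)^{-1}$.

The least common denominator of a resolvent is the minimal polynomial. Hence $(BH_i-\gamma_iI)^T=0$ for every $i$, with $T=\lceil p/m\rceil+2$. A nilpotent $p\times p$ matrix also has index at most $p$. The stated special cases follow by writing $p=Km+r$ with $0\le r<K$.

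*Step 3: the lower bounds.* We may assume $\det H_i=1$, which forces $\det B=1$. Fix $B$ and $T$, and consider
$$\Sigma_B=\{H\succ0:(I-BH)^T=0\}.$$
This semialgebraic set is a finite union of smooth manifolds on each of which $BH$ has constant Jordan type. Fix one of them, and let $n_j$ count the Jordan blocks of size at least $j$. Thus $n_1+\dots+n_T=p$. We claim that its codimension among symmetric matrices is at least
$$\frac{n_1(n_1+1)}2+\sum_{j=2}^Tn_j^2. \tag{8}$$

By congruence, we may examine the point $H=I$, where $B$ is unipotent. Every tangent vector $\dot H$ satisfies $B\dot H=YB-BY$ for some $Y$. Let $\mathcal C$ be the space of matrices commuting with $B$, which has dimension $\sum_jn_j^2$. Then $\operatorname{tr}(CB\dot H)=0$ for all $C\in\mathcal C$. Since $\mathcal CB=\mathcal C$, the matrix $\dot H$ is orthogonal to the symmetric part of every element of $\mathcal C$. The codimension is therefore at least $\dim\mathcal C$ minus the dimension of its skew-symmetric subspace.

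A skew-symmetric $C\in\mathcal C$ restricts to a skew-symmetric map on $\ker(B-I)$, a space of dimension $n_1$. This restriction determines $C$. Indeed, if $C\neq0$, its range is invariant under the nilpotent matrix $B-I$, so it contains a nonzero vector of $\ker(B-I)$. That vector is not annihilated by $C$, since $\operatorname{range}C\perp\ker C$. The skew-symmetric subspace thus has dimension at most $n_1(n_1-1)/2$, proving (8).

Let $c$ be the minimum of (8) over the allowed Jordan types, and put $s=p(p+1)/2$. As $B$ ranges over $SL_p(\mathbb R)$, the tuples with $T^\star\le T$ form a semialgebraic set of dimension at most $p^2-1+K(s-c)$. The manifold of tuples with unit determinants has dimension $K(s-1)$. The solvable tuples therefore have measure zero whenever
$$K(c-1)>p^2-1. \tag{9}$$

If $T<K\le p$, then $n_1\ge2$. The Cauchy–Schwarz inequality gives
$$\frac{n_1^2}{2}+\sum_{j=2}^Tn_j^2\ge\frac{p^2}{T+1}.$$
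Hence $c-1\ge p^2/K$, and (9) holds. For arbitrary $T$, expression (8) is at least $p$. Thus (9) also holds for every $T$ when $K\ge p+2$. ∎

In high dimension, Theorem 1 says that each additional inner step accommodates one additional Hessian, up to an additive constant. We next drop the task-dependent learning rates and measure a common optimizer by its asymptotic rate
$$r(B)=\max_{i\in[K]}\rho(I-BH_i).$$

**Theorem 2.** *Let $2\le K\le p$. Almost every $(H_1,\dots,H_K)$ has the following property. For every $\beta\ne0$ and all real monic polynomials $\chi_1,\dots,\chi_K$ of degree $p$ with $\chi_i(0)=(-1)^p\beta\det H_i$, there is a real $B$ such that*
$$\det(\lambda I-BH_i)=\chi_i(\lambda)\qquad\text{for all }i\in[K].$$
*Consequently,*
$$\min_Br(B)=\frac{\gamma_{\max}-\gamma_{\min}}{\gamma_{\max}+\gamma_{\min}}. \tag{10}$$

*Proof.* Normalization only rescales $\beta$. Apply Lemmas 1 and 4 with $m=1$, a regular pair with the required $\beta$, and $\psi_i(R^\infty,R^0)=R^\infty\operatorname{mid}\chi_i$. The characteristic polynomial of $BH_i$ is $\hat R_i/\hat R_i^\infty$. It has the middle coefficients of $\chi_i$ by construction, and the same constant term by (7).

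If $r(B)=r<1$, all eigenvalues of $BH_i$ have modulus in $[1-r,1+r]$. The geometric mean of these moduli is $|\det B|^{1/p}\gamma_i$. Hence $\gamma_{\max}/\gamma_{\min}\le(1+r)/(1-r)$, which gives the lower bound in (10). It is attained by choosing
$$\chi_i(\lambda)=\Big(\lambda-\frac{2\gamma_i}{\gamma_{\max}+\gamma_{\min}}\Big)^p.\qquad ∎$$

Formula (10) has the form of the classical optimal rate of gradient descent. The extreme eigenvalues are replaced by the extreme geometric means of the spectra, so conditioning within a task no longer affects the rate.

## VI. Gaussian Least-Squares Tasks

The least-squares experiment in [1] trains on $100$ independent Gaussian design matrices of size $100\times100$. This is the boundary case $K=p$ of our theorems. Such tasks exhibit a large gap between general and symmetric preconditioners.

**Corollary 1.** *Let $2\le K\le p$ and $H_i=2X_i^\top X_i$, where the $X_i\in\mathbb R^{p\times p}$ have independent standard Gaussian entries. There is an absolute constant $C$ such that, with probability tending to one as $p\to\infty$,*
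$$\min_Br(B)\le\frac{C\log p}{p},\qquad \inf_{B=B^\top}r(B)\ge1-\frac{\log p}{p^2}.$$

*Proof.* The Hessians have a joint density, so (10) holds almost surely. Each $\det(X_i^\top X_i)$ is distributed as a product of independent chi-squared variables with $1,\dots,p$ degrees of freedom. For $i\ne j$, it follows that
$$E\Big[\Big(\frac{\det H_i}{\det H_j}\Big)^{1/4}\Big]=\prod_{k=1}^p\frac{\Gamma(\frac k2+\frac14)\Gamma(\frac k2-\frac14)}{\Gamma(\frac k2)^2}\le p^{C_0}$$
for an absolute $C_0$, since $(\log\Gamma)''(x)=O(1/x)$ on $[1/4,\infty)$. By Markov's inequality and a union bound, all determinant ratios are at most $p^{4(C_0+3)}$ with probability at least $1-1/p$. The right side of (10) is at most $\frac12\log(\gamma_{\max}/\gamma_{\min})$, giving the first bound.

If $B$ is symmetric and $r(B)=r<1$, then
$$(1-r)H_1^{-1}\preceq B\preceq(1+r)H_2^{-1}.$$
Inverting and testing on a unit eigenvector $z$ for the smallest eigenvalue of $H_1$ gives
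$$1-r\le\frac{2\lambda_{\min}(X_1^\top X_1)}{\|X_2z\|_2^2}.$$
The variable $p\,\lambda_{\min}(X_1^\top X_1)$ converges in distribution [15]. By independence, $\|X_2z\|_2^2/p\to1$ in probability. The second bound follows. ∎

These guarantees hold for all regression targets and starting points associated with the sampled design matrices. They do not cover newly sampled design matrices.

## VII. Conclusion

A single non-symmetric preconditioner can solve up to $p$ generic least-squares families exactly, provided their Hessians have equal determinants. In high dimension, the required horizon lies between $K$ and $K+3$. When the determinants differ, they alone determine the optimal asymptotic rate.

The exact additive constant for $K\ge3$ and the case $K=p+1$ are left open. Our construction perturbs a singular pair $(P_0,Q_0)$ and gives no bound on $\|B\|$ or on the intermediate iterates. Finding well-conditioned solutions, and determining whether meta-training reaches them, are natural next steps.
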